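\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ACE}{\mathrm{ACE}}

\title{\Large\textbf{Arbitrarily rare quantum noise could fake an almost perfect drug in multi-arm trials with a secondary outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients do not follow the advice they get in a randomized trial, the effect of a drug can in general only be bounded. Janzing and Beth showed that latent quantum processes can make the classical lower bound too large by $13\%$, a figure later raised to $17\%$. We show that the error can approach $100\%$ if the trial has many arms and records, besides recovery, a secondary outcome that the drug may influence. In our examples every patient's recovery is settled before the trial begins. Nevertheless the data have classical explanations, and in all of them the drug raises the recovery rate by more than $1-\varepsilon$. One pair of particles violating the CHSH inequality by any amount suffices, present in an arbitrarily small fraction $\gamma$ of the patients. For a fixed such pair, the least number of arms that allows this is of order $1/\varepsilon+\log\log(1/\gamma)$. For fixed $\varepsilon\le 1/2$ it is asymptotic to $\log_2\log_2(1/\gamma)$.

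The populations are constructed for the purpose, and all statements concern a yes-or-no treatment and the limit of large samples.
\end{abstract}

\section{The problem of noncompliance in trials with many arms}

A physician can randomize the advice to take a drug, but the decision stays with the patient. Whatever shapes this decision may also affect the course of the illness. The data therefore do not determine the average causal effect ($\ACE$), which is the recovery rate if everyone took the drug minus the recovery rate if no one did. A careful statistician considers all models of the latent factors that fit the data and reports the smallest effect among them. For binary advice, decision and response, this leads to the bounds of Balke and Pearl \cite{BP}, which sharpen the natural bounds of Robins \cite{Robins} and Manski \cite{Manski}.

The models in question are classical. Janzing and Beth \cite{JB} noticed that this matters. They let the decision and the response be polarization measurements on a singlet state, and obtained a Balke--Pearl bound of about $0.134$ for a drug with $\ACE=0$. They also proved that the natural bounds survive. Gachechiladze, Miklin and Chaves \cite{GMC} raised the faked effect to $3-2\sqrt2\approx0.172$, confirmed by semidefinite programming that this is optimal for local measurements in the binary trial, and showed that every pure entangled state gives some violation. Such violations have been observed with photons \cite{Agresti} and studied for three kinds of advice \cite{Miklin}. With three kinds of advice, quantum data may also have no classical explanation at all \cite{Chaves,VH}. In that case the statistician is warned. We are interested in the case where he is not.

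These examples leave room for three reassuring beliefs. One might think that the faked effect is always moderate. One might think that it is small if the entanglement is weak or concerns few patients. And one might think that the drug has to act on recovery in some way, if only by helping and hurting equally often. Janzing and Beth point out that their example needs such an action. To avoid it they add a second, independently randomized drug, which turns the trial into a Bell test.

All three beliefs fail once the trial has two further features. The first is that there are $K$ kinds of advice, or \emph{arms}, such as different incentives. The second is that the physician records a secondary outcome, such as a laboratory value, together with recovery. There is still only one drug, which is taken or not taken. For two arms and no secondary outcome we add nothing to \cite{GMC}.

In Section~\ref{viol} we show that any violation of the CHSH inequality \cite{CHSH}, in a fraction at most $\gamma$ of a suitable population, can fake an effect above $1-\varepsilon$ for a drug that has no influence on anybody's recovery. In Section~\ref{valid} we show that the number of arms we use has the optimal order in both $\varepsilon$ and $\gamma$. Section~\ref{weak} concludes that, over all such trials, the supremum of the effects that a given state can fake is either $0$ or $1$. A related sensitivity, to slightly invalid instruments, is known in nonparametric instrumental regression \cite{Deaner}. There it comes from an ill-posed inverse problem, whereas here all variables are finite and the advice has no direct effect.

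\section{The sharp classical bound}

Let $Z$ be the arm, and let $X=1$ or $X=0$ according as the patient takes the drug or not. The \emph{outcome} is $O=(Y,W)$, where $Y\in\{0,1\}$ indicates recovery and the secondary outcome $W$ has finitely many values. We assume a large sample, so that the \emph{data}
\[
p_z(x,o):=P(X=x,O=o\mid Z=z)
\]
are known. A \emph{classical model} explains them by a latent variable $U$ independent of $Z$:
\[
p_z(x,o)=\sum_u P(u)P(x|z,u)P(o|x,u).
\]
As in \cite{BP}, all randomness can be absorbed into $U$. A patient then has a \emph{type} $(O_0,O_1,t)$. Here $O_x=(Y_x,W_x)$ is his outcome under treatment $x$, and $t\in\{0,1\}^K$ lists his decisions in the $K$ arms. A classical model is a distribution on types, and its $\ACE$ is the mean of $Y_1-Y_0$.

We call $p$ \emph{compatible} if it has a classical model, and then put
\[
L(p):=\min\{\ACE \text{ of a classical model with data } p\}.
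\]
This is the best lower bound that classical reasoning can justify. In the binary trial it is the Balke--Pearl bound. Explicit descriptions are given in \cite{RR} for many arms and in \cite{Song} for all finite ranges. We shall work directly from the definition.

The following language will be convenient. We call $O_0$ the \emph{row} of a patient and $O_1$ his \emph{column}. The \emph{takers} in arm $z$ are the patients with $t_z=1$. Groups of patients are measured by their \emph{mass}, and we allow any total mass, dividing by it at the end. Then
\begin{equation}\label{rowcol}
\begin{aligned}
p_z(0,i)&=\text{mass of row $i$}-\text{mass of the takers of row $i$ in arm $z$},\\
p_z(1,j)&=\text{mass of the takers of column $j$ in arm $z$}.
\end{aligned}
\end{equation}
Suppose there is a \emph{control arm} in which nobody takes the drug. Then knowing the data is the same as knowing the row masses and, in every arm, the masses of the takers in each row and in each column. The data do not show how the rows of the takers are paired with their columns.

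\section{Quantum latent factors in a part of the population}

We use the model of \cite{JB}, with more values for advice and outcome. It rests on the following assumptions.

\begin{enumerate}
\item The latent factors are described by a state $\rho$ on a unital $C^*$-algebra. The arm is chosen independently of them.
\item The advice $z$ and the treatment $x$ act by unital completely positive maps $G_z$ and $E_x$.
\item The decision is a measurement, given by completely positive maps $D_0,D_1$ whose sum $D$ is unital. The outcome is measured by a POVM $(m_o)$. Thus
\[
p_z(x,o)=\rho(G_zD_xE_x(m_o)).
\]
\item The advice has no direct effect: the distribution of the outcome under enforced treatment $x$,
\[
q_x(o):=\rho(G_zDE_x(m_o)),
\]
does not depend on $z$.
\end{enumerate}

The true effect is $\ACE=q_1(Y=1)-q_0(Y=1)$. Positivity gives
\begin{equation}\label{nat}
p_z(x,o)\le q_x(o),
\end{equation}
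which is the origin of the natural bounds. Classical models are a special case. A model has \emph{quantum fraction at most $\gamma$} if it is a mixture of a classical model, with weight at least $1-\gamma$, and an arbitrary model of the above kind.

Our upper bounds hold in this generality. Our examples need only local measurements on a bipartite state. Let
\begin{equation}\label{Q}
Q(x,b\,|\,a,\xi),\qquad a\in\{1,\dots,A\},\quad x,\xi\in\{0,1\},\quad b\in B,
\end{equation}
be the probability of the results $x$ on the left and $b$ on the right, given the settings $a$ on the left and $\xi$ on the right. The set $B$ is finite. The correlation $Q$ is \emph{local} if it is a mixture of correlations in which $x$ is a function of $a$ and $b$ is a function of $\xi$. Every violation of the CHSH inequality gives a nonlocal correlation of the form (\ref{Q}).

In a \emph{$Q$-model}, each patient either has a classical type or carries one copy of the bipartite state. In the second case the advice either triggers a fixed decision, or selects a left setting whose result is the decision. The treatment is the right setting, and the outcome is a function of the right result. This fits assumptions 1--4. Indeed, let $G_z$ and $E_x$ write $z$ and $x$ into classical registers that control the two measurements. Assumption 4 holds because a measurement on the left does not change the marginal on the right.

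We say that \emph{recovery is predetermined} if $Y$ is a classical variable whose value is fixed before the advice is given. This is much stronger than $\ACE=0$: the drug helps nobody and hurts nobody, although it may change $W$.

\section{Bell nonlocality and an almost total violation of the classical bound}\label{viol}

Logarithms are to base $2$. Constants in $O_Q(\cdot)$ depend only on $Q$, and those in $O(\cdot)$ are absolute.

\begin{theorem}\label{main}
Let $Q$ be a nonlocal correlation of the form (\ref{Q}). Let $0<\varepsilon\le1/2$, $0<\gamma\le1/16$ and $\lambda:=\log\log(1/\gamma)$. There is a $Q$-model with
\[
K\le \frac{24}{\varepsilon}+\lambda+O(\log\lambda)+O_Q(1)
\]
arms and $O_Q(1/\varepsilon+\log(1/\gamma))$ values of $W$ such that
\begin{enumerate}
\item[(i)] a fraction at most $\gamma$ of the patients carries the quantum state;
\item[(ii)] recovery is predetermined, and in particular $\ACE=0$;
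\item[(iii)] its data, and all data sufficiently close to them, are compatible and have $L>1-\varepsilon$.
\end{enumerate}
\end{theorem}

The idea is that a classical explanation of the quantum patients needs more patients in some row than are really there. It can borrow them from a classical group, but only by explaining this group wrongly. The wrong explanation creates a shortage twice as large in another row, and so on. The last shortage can be met only by declaring almost the whole population cured.

\subsection*{Nonlocality as a shortage of patients}

Consider quantum patients of total mass $1$, who all recover and whose secondary outcome is the right result $b$. We identify $b$ with the outcome $(1,b)$. There are $A+1$ \emph{Bell arms}. In arm $a\in\{1,\dots,A\}$ the decision is the left result for setting $a$. In arm $*$ all these patients take the drug. In any other arm none of them does.

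Let $Q_\xi$ be the distribution of $b$ for the right setting $\xi$, and put
\[
\alpha_a(b):=Q(1,b|a,0),\qquad \beta_a(b):=Q(1,b|a,1),\qquad \alpha_*:=Q_0,\qquad\beta_*:=Q_1 .
\]
In a Bell arm $z$, the quantum patients contribute $Q_0-\alpha_z$ to $p_z(0,\cdot)$ and $\beta_z$ to $p_z(1,\cdot)$. So (\ref{rowcol}) remains correct if we assign them the row masses $Q_0$, and assign their takers the row masses $\alpha_z$ and the column masses $\beta_z$.

Call a vector $\kappa\in\mathbb R^B$ \emph{sufficient} if there is a classical population, with rows and columns in $B$ and row masses at most $\kappa$, whose takers in each Bell arm $z$ have row masses $\alpha_z$ and column masses $\beta_z$. Write $1_r$ for the unit vector at $r$.

\begin{lemma}\label{seed}
If $Q$ is nonlocal, there are $\kappa\ge Q_0$, $r_0\in B$ and $\delta>0$ such that $\kappa+\tau1_{r_0}$ is sufficient if and only if $\tau\ge\delta$.
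\end{lemma}

\begin{proof}
The sufficient vectors form the projection of a polyhedron, hence a closed set. Increasing a coordinate preserves sufficiency. Some vector is sufficient, since $\alpha_z$ and $\beta_z$ have equal total mass and we may use separate patients for each arm.

Suppose $Q_0$ were sufficient. Since $\alpha_*=Q_0$, the corresponding population has row masses exactly $Q_0$, and all its members take the drug in arm $*$. So it has mass $1$ and column masses $Q_1$. Use the type as a hidden variable, with left result $t_a$ and right result $O_\xi$. This reproduces $Q(1,b|a,\xi)$ and $Q_\xi(b)$, hence also their difference $Q(0,b|a,\xi)$. Then $Q$ is local, a contradiction.

Now pass from $Q_0$ to a larger sufficient vector by raising one coordinate at a time. Let $\kappa$ be the last insufficient vector and $r_0$ the coordinate raised next. By closedness there is a least increase $\delta$ that gives sufficiency, and it is positive.
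\end{proof}

The link between trials and Bell experiments used in this proof is the one exploited in \cite{JB,VH,GMC}. As an example, take the singlet with the CHSH angles, $B=\{0,1\}$ and $a^\pm=(1\pm1/\sqrt2)/4$. With suitable labels, $\alpha_1=\alpha_2=\beta_1=(a^+,a^-)$ and $\beta_2=(a^-,a^+)$. Arm 1 requires mass at least $a^+-a^-$ in row $0$ and column $0$. Arm 2 requires the same in row $0$ and column $1$. So a classical explanation needs mass $1/\sqrt2$ in row $0$, while only $1/2$ is present.

\subsection*{A code that saves arms}

We shall double the shortage about $\log(1/\gamma)$ times. To do so with few arms, many doubling stages must share the same arms, and a code will keep them apart. The code is a cover-free family on a path. Gray codes have been used for such purposes by Colbourn \cite{Colbourn} and by Parida and Moura \cite{PM}. To get the leading constant $1$, we add a checksum of the kind familiar from constant weight codes \cite{GS}.

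\begin{lemma}\label{code}
Let $k\ge2$ and $N=2^k-1$. There are nonempty subsets $T_0,\dots,T_N$ of a set with $k+O(\log k)$ elements such that $T_r\subseteq T_{s-1}\cup T_s$ implies $r\in\{s-1,s\}$.
\end{lemma}

\begin{proof}
List the subsets of $\{1,\dots,k\}$ as $g_0,\dots,g_N$ so that consecutive sets differ in one element. The checksum
\[
\varphi(g):=\Big(|g|,\ \sum_{i\in g}i \bmod k\Big)
\]
lies in a set of $k(k+1)$ symbols. For each symbol $\varphi$ choose, independently and uniformly, a subset $F_\varphi$ of a new set with $k':=\lceil16\log(k(k+1))\rceil$ elements. If $\varphi\notin\{\varphi',\varphi''\}$, the event $F_\varphi\subseteq F_{\varphi'}\cup F_{\varphi''}$ has probability at most $(7/8)^{k'}$. Since $(8/7)^{16}>8$, we have $(k(k+1))^3(7/8)^{k'}<1$. So there is a choice for which none of these events occurs. In particular, no $F_\varphi$ is empty.

Put $T_r:=g_r\cup F_{\varphi(g_r)}$, and suppose $T_r\subseteq T_{s-1}\cup T_s$. Then $\varphi(g_r)=\varphi(g)$ for some $g\in\{g_{s-1},g_s\}$. The sets $g_r$ and $g$ are subsets of $g_{s-1}\cup g_s$ of equal size, and they omit at most one of its elements. The sum modulo $k$ determines the omitted element. Hence $g_r=g$.
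\end{proof}

\subsection*{The true population and its classical imitation}

We now prove Theorem~\ref{main}. Take $\kappa,r_0,\delta$ from Lemma~\ref{seed} and put $S_Q:=\sum_b\kappa(b)+2\delta\geq 1$. Let $k\ge2$ be the least integer such that $N:=2^k-1$ satisfies $2^N\delta\ge S_Q/\gamma$. Then $k\le\lambda+O_Q(1)$. Define
\[
n:=\lceil12/\varepsilon\rceil,\qquad c_s:=2^{s-1}\delta\quad(1\le s\le N+1),\qquad c:=c_{N+1}\ge S_Q/\gamma .
\]

Besides the elements of $B$, we use the rows
\[
r_1,\dots,r_N,\qquad d_1,\dots,d_n,\qquad f,
\]
and for each \emph{stage} $s=1,\dots,N+1$ three columns $h_s,\ j_{s,1},\ j_{s,2}$. Each of these outcomes has its own value of $W$. The rows $d_i$ and the column $h_{N+1}$ have $Y=0$. All the others have $Y=1$.

There are five kinds of arms.
\begin{enumerate}
\item One control arm.
\item The $A+1$ Bell arms.
\item Twelve arms $(\omega,l)$ with $\omega\in\{\text{first},\text{last},\text{even},\text{odd}\}$ and $l\in\{1,2,3\}$. Let $\omega(1)=\text{first}$ and $\omega(N)=\text{last}$, and let $\omega(s)$ be the parity of $s$ for $1<s<N$. For $s\le N$ put $Z_{s,l}:=\{(\omega(s),l)\}$.
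\item The $2n$ arms $(i,l)$ with $1\le i\le n$ and $l\in\{1,2\}$. Put $Z_{N+1,l}:=\{(i,l):1\le i\le n\}$.
\item One \emph{code arm} for each element of the ground set in Lemma~\ref{code}.
\end{enumerate}
Consecutive stages use different arms, and the stages $1$, $N$, $N+1$ share their arms with no other stage. The numbers of arms and of values of $W$ are as claimed in the theorem.

We define two populations. The \emph{true population} contains the quantum patients, together with patients who never take the drug and have row masses $\kappa-Q_0$ and columns in $B$. In their place, the \emph{imitation} contains a classical population witnessing that $\kappa+\delta1_{r_0}$ is sufficient. Its members take the drug only in Bell arms, and we add patients who never take it so that the row masses are exactly $\kappa+\delta1_{r_0}$.

Both populations also contain the classical groups in the following table, for $l=1,2$ and $i=1,\dots,n$. The table lists all arms, other than code arms, in which a group takes the drug.

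\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|lllll}
 & row & column & mass & takes the drug in & stages\\ \hline
true & $r_{s-1}$ & $j_{s,l}$ & $c_s$ & $Z_{s,l}$ & $1\le s\le N+1$\\
 & $r_s$ & $h_s$ & $c_s$ & $Z_{s,1}\cup Z_{s,2}\cup Z_{s,3}$ & $1\le s\le N$\\
 & $d_i$ & $h_{N+1}$ & $c$ & $(i,1)$ and $(i,2)$ & \\
 & $d_i$ & $h_{N+1}$ & $c$ & no arm & \\ \hline
imitation & $r_{s-1}$ & $h_s$ & $c_s$ & $Z_{s,1}\cup Z_{s,2}$ & $1\le s\le N+1$\\
 & $r_s$ & $j_{s,l}$ & $c_s$ & $Z_{s,l}$ & $1\le s\le N$\\
 & $r_s$ & $h_s$ & $c_s$ & $Z_{s,3}$ & $1\le s\le N$\\
 & $d_i$ & $j_{N+1,l}$ & $c$ & $(i,l)$ &
\end{tabular}
\end{center}

Finally, in both populations, row $f$ has mass $2c_s$ in each of the three columns of each stage $s\le N$. These patients take the drug only in code arms.

The decisions in a code arm $u$ are as follows. Call a stage $s\le N$ \emph{open} if $u\in T_{s-1}\cup T_s$. All patients of the rows $r_s$ with $1\le s\le N-1$ and $u\in T_s$ take the drug. Their columns belong to open stages. In addition, just so many patients of row $f$ take it that every column of an open stage $s$ has takers of mass exactly $2c_s$. This is possible because such a column has mass at most $2c_s$ outside row $f$. Nobody else takes the drug.

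In the true population, every classical patient has the same value of $Y$ in his row and in his column, and every quantum patient recovers. This is (ii). The quantum patients have mass $1$, and the total mass exceeds $c\ge1/\gamma$. This is (i).

Next we check that the two populations give the same data. In both, the rows in $B$ have masses $\kappa+2\delta1_{r_0}$, each row $d_i$ has mass $2c$, and row $f$ has mass $6\sum_{s\le N}c_s$. For $1\le s\le N$, row $r_s$ has mass
\[
c_s+2c_{s+1}=5c_s=3c_s+c_{s+1},
\]
where the left side refers to the true population and the right side to the imitation. The takers agree as well:
\begin{itemize}
\item In a Bell arm $z$ their row and column masses are $\alpha_z$ and $\beta_z$.
\item For $s\le N$ and $l\le2$, stage $s$ contributes to the arm in $Z_{s,l}$ the mass $c_s$ in each of the rows $r_{s-1},r_s$ and in each of the columns $h_s,j_{s,l}$. To the arm in $Z_{s,3}$ it contributes $c_s$ in row $r_s$ and in column $h_s$.
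\item In arm $(i,l)$ they have mass $c$ in each of the rows $r_N,d_i$ and in each of the columns $h_{N+1},j_{N+1,l}$.
\item In a code arm their masses agree in all columns and in all rows other than $f$. Hence they also agree in row $f$.
\end{itemize}
By (\ref{rowcol}), the imitation is a classical model of the true data $p$. So $p$ is compatible.

\subsection*{Every classical model finds a cure}

Take any classical model of $p$, scale it to the same total mass, and discard the types of mass zero. Because of the control arm, it has the row masses and the masses of takers just listed.

We first use the code. Let $1\le s\le N-1$. Every patient of row $r_s$ takes the drug in all code arms $u\in T_s$, and $T_s$ is nonempty. So his column belongs to a stage $s'$ that is open in all these arms, that is, $T_s\subseteq T_{s'-1}\cup T_{s'}$. By Lemma~\ref{code}, $s'$ is $s$ or $s+1$. This implies the following for $1\le s\le N+1$.

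\begin{quote}
$(*)$ Suppose a patient of row $r_{s-1}$, or of row $r_s$ if $s\le N$, takes the drug in an arm of $Z_{s,l}$. Then his column is $h_s$ or $j_{s,l}$ if $l\le2$, and it is $h_s$ if $l=3$.
\end{quote}

Indeed, for $s\in\{1,N,N+1\}$ no other column has takers in such an arm. For $1<s<N$, the patient's column belongs to one of the stages $s-1,s,s+1$, and among these only the stated columns have takers in that arm.

We now prove by induction, for $1\le s\le N+1$, the statement
\begin{quote}
$(I_s)$ The patients of row $r_{s-1}$ whose column belongs to stage $s$ have mass at most $c_s$.
\end{quote}

For $s=1$, consider the patients whose row and column both lie in $B$. They include all takers of the Bell arms, so their row masses form a sufficient vector. For $b\neq r_0$ their mass in row $b$ is at most $\kappa(b)$. By Lemma~\ref{seed}, their mass in row $r_0$ is at least $\kappa(r_0)+\delta$. The whole row has mass $\kappa(r_0)+2\delta$, which leaves at most $\delta=c_1$.

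Assume $(I_s)$. In each arm of $Z_{s,1}\cup Z_{s,2}$, row $r_{s-1}$ has takers of mass $c_s$, and by $(*)$ their columns belong to stage $s$. So the patients described in $(I_s)$ have mass exactly $c_s$, and they take the drug in all these arms. Applying $(*)$ with $l=1$ and with $l=2$ shows that their column is $h_s$. But column $h_s$ has takers of mass only $c_s$ in each of these arms. Therefore
\begin{equation}\label{used}
\text{in the arms of $Z_{s,1}\cup Z_{s,2}$, every taker of column $h_s$ has row $r_{s-1}$.}
\end{equation}
Let $s\le N$. By $(*)$ and (\ref{used}), the takers of row $r_s$ in the arms of $Z_{s,1}$, $Z_{s,2}$, $Z_{s,3}$ have the columns $j_{s,1}$, $j_{s,2}$, $h_s$, respectively. They are thus three disjoint groups of mass $c_s$. The rest of row $r_s$ has mass $5c_s-3c_s=c_{s+1}$. This proves $(I_{s+1})$.

In particular, (\ref{used}) holds for $s=N+1$. So the takers of row $d_i$ in arm $(i,l)$ have column $j_{N+1,l}$. For $l=1,2$ these are two disjoint groups of mass $c$, and they fill the row. Hence every patient in the rows $d_1,\dots,d_n$ has $Y_0=0$ and $Y_1=1$.

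These rows have mass $2nc$. The other rows have mass
\[
S=S_Q+(5+6)\sum_{s\le N}c_s<12c .
\]
Since the classical model was arbitrary,
\[
L(p)\ge\frac{2nc-S}{2nc+S}>1-\frac{12}{n+6}>1-\varepsilon .
\]

It remains to make the conclusion stable under small changes of the data. Let $\bar p$ be the data in which $(X,O)$ is uniform in every arm. They are the image of the uniform distribution on types, which is interior to the simplex of classical models. Changing the decision of one type in arm $z$ alone changes only $p_z$, by a multiple of $1_{(1,j)}-1_{(0,i)}$. Such changes span all directions that preserve normalization. Hence $\bar p$ is an interior point of the convex set of compatible data, and so is $(1-\theta)p+\theta\bar p$ for $0<\theta\le1$.

The data that have a classical model with $\ACE\le1-\varepsilon$ form a compact set not containing $p$. So $(1-\theta)p+\theta\bar p$ satisfies (iii) for small $\theta>0$. We realize these data by mixing in classical patients who decide by a fair coin and have an independent uniform outcome $O_0=O_1$. This preserves (i) and (ii), and completes the proof of Theorem~\ref{main}.\hfill$\Box$

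\section{Two bounds on the faked effect remain valid}\label{valid}

For a fixed number of arms, the faked effect stays away from $1$, and it tends to zero with the quantum fraction. Neither bound depends on the quantum system or on the number of values of $W$.

\begin{theorem}\label{conv}
Consider a model with $K$ arms that satisfies assumptions 1--4 and has compatible data $p$. Then
\begin{equation}\label{b1}
L(p)-\ACE\le1-\frac1{2K+3}.
\end{equation}
If its quantum fraction is at most $\gamma$, then also
\begin{equation}\label{b2}
L(p)-\ACE\le\gamma\,(K+1)^{2H},\qquad H:=(K+1)(2^K+1).
\end{equation}
\end{theorem}

\subsection*{The first bound}

Write $v=(x,o)$, and measure how much the arms differ by
\[
\eta:=\sum_vM(v)-1,\qquad\text{where}\quad M(v):=\max_zp_z(v).
\]
If $\eta$ is large, the natural bounds leave little room for error. If it is small, we use the following fact. Call a classical patient \emph{responsive} if his decision depends on the arm.

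\begin{lemma}\label{resp}
Compatible data have a classical model in which the responsive patients have mass at most $(2K+2)\eta$.
\end{lemma}

\begin{proof}
If $\eta=0$, the data do not depend on $z$ and the claim is clear. Let $\eta>0$, and put
\[
\Delta_z(v):=M(v)-p_z(v),\qquad\Delta(v):=\sum_z\Delta_z(v),\qquad\mu(v):=\min_zp_z(v).
\]
A superscript $x$ denotes the sum over $o$, as in $M^x=\sum_oM(x,o)$. Then
\[
\Delta_z^0+\Delta_z^1=\eta,\qquad \Delta^0+\Delta^1=K\eta,\qquad \Delta_z(v)\le M(v)-\mu(v)\le\Delta(v).
\]

\emph{Case 1: $\mu^0\ge\eta$ and $\mu^1\ge\eta$.} Let $\pi_x:=\mu(x,\cdot)/\mu^x$. For each $v=(x,o)$, create patients of mass $M(v)-\mu(v)$ with $O_x=o$ and with $O_{1-x}$ drawn from $\pi_{1-x}$. In arm $z$, a part of mass $\Delta_z(v)$ decides $1-x$. The rest, of mass $p_z(v)-\mu(v)$, decides $x$. Add patients of mass $\eta$ with $O_0$ drawn from $\pi_0$ and $O_1$ from $\pi_1$, of whom the mass $\Delta_z^x$ decides $x$ in arm $z$. All draws are independent of the decisions.

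In every arm, the patients who show an outcome drawn from $\pi_x$ have mass $\Delta_z^{1-x}+\Delta_z^x=\eta$. What is still missing from $p_z(x,\cdot)$ is therefore $(\mu^x-\eta)\pi_x$. This is nonnegative and independent of $z$, so unresponsive patients can supply it. The responsive mass is at most $K\eta+\eta$.

\emph{Case 2: $\mu^x<\eta$ for some $x$.} By symmetry let $x=1$, so that $M^1\le\eta+\Delta^1$. Fix a classical model of $p$, and write the mass of its row $i$ as $M(0,i)+e(i)$ with $e(i)\ge0$. In arm $z$ this row has takers of mass $e(i)+\Delta_z(0,i)$. In particular $\sum_ie(i)\le M^1$. Call row $i$ \emph{small} if $M(0,i)<\Delta(0,i)$, and \emph{large} otherwise. We build a new population in three steps.

(a) Keep all patients of the small rows. Such a row has mass at most $\Delta(0,i)+e(i)$.

(b) For each large row $i$ and each arm $z$, select takers of mass $\Delta_z(0,i)$ from this row and arm. Create copies of them with the same outcomes, who take the drug in arm $z$ only. The part of $p_z(0,i)$ still missing is then $M(0,i)-\Delta(0,i)\ge0$, independently of $z$. Let $S$ be the sum of these amounts over the large rows. The part of $p_z(1,\cdot)$ still missing is a nonnegative vector $w_z\le M(1,\cdot)$, of total mass $e':=\sum_{i\text{ large}}e(i)$.

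(c) Add patients with column masses $M(1,\cdot)$, of whom the masses $w_z$ take the drug in arm $z$. In every arm, those who do not take it have mass $M^1-e'$. Their rows are chosen below.

The three steps use a total mass
\[
R\le\Delta^0+2M^1\le\Delta^0+2\Delta^1+2\eta\le(2K+2)\eta .
\]
If $R>1$, the original model already satisfies the lemma. Let $R\le1$. Summing the row masses of the original model gives $1=(R-M^1)+S+e'$, so $M^1-e'\le S$. Draw the rows of the patients in (c) independently of their columns and decisions, in proportion to the missing amounts $M(0,i)-\Delta(0,i)$ of the large rows, or arbitrarily if $S=0$. What is then still missing from $p_z(0,\cdot)$ is nonnegative and independent of $z$. Patients who never take the drug supply it.
\end{proof}

In the model of Lemma~\ref{resp}, set $Y_1=0$ for those who never take the drug and $Y_0=1$ for those who always do. This does not change the data. Fix an arm $z$, and let $J$ be the indicator of $Y\ne X$ in this arm. Every patient has $Y_1-Y_0\le1-J$, and every unresponsive patient now has $Y_1-Y_0=-J$. Hence
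\[
L(p)\le(2K+2)\eta-p_z(Y\ne X).
\]
For the true effect, (\ref{nat}) gives $\ACE=q_1(Y=1)+q_0(Y=0)-1\ge-p_z(Y\ne X)$. So $L(p)-\ACE\le(2K+2)\eta$.

On the other hand, by (\ref{nat}), both $q_x$ and the distribution of $O_x$ in any classical model of $p$ dominate $M(x,\cdot)$. Their probabilities of recovery therefore differ by at most $1-M^x$. Adding over $x$ gives
\begin{equation}\label{eta}
L(p)-\ACE\le1-\eta .
\end{equation}
The smaller of $(2K+2)\eta$ and $1-\eta$ is at most $1-1/(2K+3)$. This proves (\ref{b1}).

\subsection*{The second bound}

We adapt the standard sensitivity argument for linear programs \cite{CGST}. The number of outcomes drops out because of a block structure, a phenomenon well known in integer programming (see \cite{EHK}).

For a classical population and $v=(x,o)$, let $\nu_v(t)$ be the mass of the patients with $O_x=o$ and decisions $t$. Let $\sigma_v(z)$ be the population's contribution to $p_z(v)$. Then
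\begin{align}
\sum_{t:\,t_z=x}\nu_{(x,o)}(t)&=\sigma_{(x,o)}(z)&&\text{for all }x,o,z,\label{loc}\\
\sum_o\nu_{(0,o)}(t)&=\sum_o\nu_{(1,o)}(t)&&\text{for all }t.\label{link}
\end{align}
Conversely, every solution with $\nu\ge0$ comes from a population: let $O_0$ and $O_1$ be independent given $t$. The population's contribution to the effect is a linear function $\Phi(\nu)$ with coefficients $0,\pm1$.

Let $V$ be the space of all real solutions $(\nu,\sigma)$. A nonzero vector of $V$ is \emph{elementary} if its support is minimal. We use the fact that every $w\in V$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $w$, and which vanish wherever $w$ does \cite{Rock}.

An elementary vector has at most $2^K+1$ nonzero blocks $(\nu_v,\sigma_v)$. To see this, multiply each block by its own scalar. This preserves (\ref{loc}), while (\ref{link}) imposes $2^K$ linear conditions on the scalars. With $2^K+2$ or more nonzero blocks, we could set one scalar to zero and still find a nonzero solution, of smaller support.

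Thus at most $K(2^K+1)+2^K=H-1$ equations involve the support of an elementary vector. The corresponding columns of the coefficient matrix are minimally dependent, so there are at most $H$ of them. By Cramer's rule, the nonzero entries of the vector are proportional, up to sign, to nonzero minors of order less than $H$. Each column has at most $K+1$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality, the absolute values of these minors lie between $1$ and $(K+1)^{H/2}$. So every elementary vector with $\sigma\ne0$ satisfies
\begin{equation}\label{circ}
\|\nu\|_1\le H(K+1)^{H/2}\|\sigma\|_1 .
\end{equation}

Let $(\nu',\sigma')$ describe the classical part of the true model, of mass $1-\gamma'$ with $\gamma'\le\gamma$. Then $\|p-\sigma'\|_1=K\gamma'$ and $\ACE\ge\Phi(\nu')-\gamma'$. Let $(\nu'',p)$ describe any classical model of $p$. Decompose $(\nu''-\nu',p-\sigma')$ into elementary vectors as above, and drop those with $\sigma=0$. The remaining ones add up to a vector $(g,p-\sigma')\in V$.

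Since the signs agree, each coordinate of $\nu'+g$ lies between those of $\nu'$ and $\nu''$. So $\nu'+g\ge0$, and it describes a classical model of $p$. For the same reason the norms of the summands add, and (\ref{circ}) gives $\|g\|_1\le H(K+1)^{H/2}K\gamma'$. Therefore
\[
L(p)-\ACE\le\Phi(\nu'+g)-\Phi(\nu')+\gamma'\le\gamma\big(1+KH(K+1)^{H/2}\big)\le\gamma(K+1)^{2H}.
\]
This completes the proof of Theorem~\ref{conv}.\hfill$\Box$

\medskip
Together, the two theorems determine how many arms are needed.

\begin{corollary}
Fix a nonlocal correlation $Q$ of the form (\ref{Q}). For $0<\varepsilon\le1/2$ and $0<\gamma\le1/16$, let $K(\varepsilon,\gamma)$ be the least number of arms of a $Q$-model with the properties (i)--(iii). Then, with constants depending only on $Q$,
\[
K(\varepsilon,\gamma)=\Theta\Big(\frac1\varepsilon+\log\log\frac1\gamma\Big).
\]
For fixed $\varepsilon$ and $\gamma\to0$, we have $K(\varepsilon,\gamma)=(1+o(1))\log\log(1/\gamma)$.
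\end{corollary}

\begin{proof}
Theorem~\ref{main} gives the upper bounds. Inequality (\ref{b1}) gives $2K+3\ge1/\varepsilon$. Since $1-\varepsilon\ge1/2$, inequality (\ref{b2}) gives $\log(1/\gamma)\le1+2H\log(K+1)$. Hence $\log\log(1/\gamma)\le K+O(\log(K+1))$.
\end{proof}

\section{No strong entanglement required}\label{weak}

In the binary trial, the effect faked by a pure state varies with its entanglement \cite{GMC}. When the number of arms and the range of $W$ are unrestricted, no such gradation is left.

\begin{corollary}
Fix a bipartite state. Consider all models, with any finite numbers of arms and of values of $W$, in which each patient has a classical label and one copy of the state. The decision results from a left measurement chosen by the label and the advice. The outcome results from a right measurement chosen by the label and the treatment. Among such models with compatible data, the supremum of $L-\ACE$ is $1$ if the state yields a nonlocal correlation of the form (\ref{Q}), and $0$ otherwise.
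\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{main} and (\ref{b1}), since a patient may ignore his copy. In the second case, the measurements belonging to each label define a local correlation. Its hidden variable, together with the label, gives a classical model with the same data and the same $q_0,q_1$. So $L\le\ACE$, and perfect compliance gives equality.
\end{proof}

The first case covers every state that violates the CHSH inequality, and hence every pure entangled state \cite{Gisin,GP}.

The secondary outcome cannot be omitted from Theorem~\ref{main}. If recovery is predetermined and only $Y$ is recorded, its distribution is the same in all arms. The model with $U=Y$ and $P(x|z,u)=P(X=x\mid Z=z,Y=u)$ then reproduces the data and has $\ACE=0$. A statistician who ignored $W$ would thus claim no benefit for our drug. It is the full classical use of the data that misleads him.

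We do not suggest that real patients resemble our population. Its masses are tuned to each other, and by (\ref{eta}) an error close to $1$ is possible only if the arms differ little. Moreover, removing the quantum patients changes the distribution in each arm by at most $\gamma$ in total variation, so a sample of order at least $1/\gamma$ is needed before they can matter. What the examples show is that rarity and weakness of quantum effects do not by themselves justify the sharp classical bound. Such an argument also needs a restriction on the trial, and (\ref{b2}) supplies one.

\end{document}
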